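\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{;}{a}{}{,}
\usepackage{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}[section]

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Expect}{\mathsf{E}}
\newcommand{\far}{\mathsf{FAR}}
\newcommand{\pdc}{\mathsf{PDC}}
\newcommand{\wadd}{\mathsf{WADD}}
\newcommand{\mg}{\mathcal{G}}
\newcommand{\mi}{\mathcal{I}}
\newcommand{\kl}{\textnormal{D}_{\textnormal{KL}}}
\newcommand{\rdc}{\bar{\Psi}_{\textnormal{RDC}}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator*{\esssup}{ess\,sup}

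\title{Robust Quickest Change Detection with Sampling Control:\\ A Short Proof of Asymptotic Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Quickest detection of a change is considered when the post-change law is uncertain and only a given fraction of the pre-change observations may be used. Hou, Bidkhori, and Banerjee showed that a data-efficient CUSUM algorithm built from a least favorable law is asymptotically robust optimal for this problem. A short, self-contained proof of their theorem is given. It uses no renewal theory, no ladder variables, and no earlier result on change detection. The main observation is that the algorithm is monotone in the observations it actually uses. Harris's inequality then shows that conditioning on the absence of a false alarm cannot increase the expected sampling cost, and the unconditional cost is bounded by a telescoping sum. The upper and lower bounds on the delay follow from a Chernoff bound and Jensen's inequality, respectively. All bounds are explicit and non-asymptotic, and no continuity or second-moment condition is needed.
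\end{abstract}

\section{Introduction}

In Quickest Change Detection (QCD), independent observations switch from a density $f$ to a density $g$ at an unknown time. An alarm should be raised soon after the switch and only rarely before it. For known densities, the Cumulative Sum (CUSUM) algorithm of \cite{page} is optimal in a minimax sense \citep{lorden,moustakides,lai}. If $g$ is only known to lie in a family with a least favorable law (LFL), the CUSUM algorithm built from that law is robust optimal \citep{uvm}.

When observations are costly, one also limits the pre-change duty cycle. This is the long-run fraction of observations used before the change, given that no alarm has been raised. \cite{bv13} introduced this constraint together with the DE-CUSUM algorithm, which skips observations while its statistic is negative. \cite{hbb} combined that algorithm with the LFL. Their main result (Theorem~4.5 there) is that the resulting RDE-CUSUM algorithm is asymptotically robust optimal under every fixed duty cycle constraint.

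Their proof decomposes the path of the statistic into renewal cycles and draws on a chain of earlier results. The false alarm and duty cycle bounds use Lemmas~1, 2, and~4 and Theorem~5.1 of \cite{bv13}. The delay bound uses Lemma~5 of that paper, the stochastic comparison results of \cite{uvm}, fluctuation theory for random walks, and the classical analysis of CUSUM. The lower bound is quoted from \cite{lorden} and \cite{lai}. The extension to several experiments by \cite{lb26} follows the same plan. The shortest earlier treatment of the duty cycle that we know is the renewal-reward argument in Theorem~4.1 of \cite{bv15}. However, that paper drops the conditioning on no alarm from the definition of the cost, as do \cite{lb26} and \cite{cao}.

In this paper, we prove the theorem of \cite{hbb} from first principles, for the same algorithm and the same conditional metric. Our contributions are the following:
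\begin{enumerate}
\item We remove the conditioning from the duty cycle by the correlation inequality of \cite{harris}, and bound what remains by a telescoping sum. The bound holds at every threshold and every horizon. We have not seen Harris's inequality used for this purpose before. See Theorem~\ref{thm:FARPDC}.
\item We bound the delay by one pathwise inequality and one Chernoff bound, which cover all change points, histories, and post-change laws at once. See Theorem~\ref{thm:Delay}.
\item We prove the matching lower bound in a few lines instead of quoting it. See Theorem~\ref{thm:Lower}.
\end{enumerate}

Several ingredients are borrowed. The fact that deleting the skipped slots leaves an ordinary CUSUM statistic underlies the analyses of \cite{bv13,bv15} and \cite{hbb}. Lemma~\ref{lem:clock} states it pathwise, using the optional skipping argument of \cite{doob}. The false alarm bound is the familiar Shiryaev--Roberts martingale argument \citep{pollak}, and the telescoping sum is a drift argument of the kind common in queueing theory. The lower bound is a discounted form of the argument of \cite{wald} for the mean sample size of a test, summed over change points in the spirit of \cite{moustakides}. Related non-asymptotic lower bounds, under finite-horizon false alarm constraints, are given by \cite{ramdas} and \cite{cao}.

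Beyond elementary inequalities and monotone convergence, we use two textbook facts without proof. One is optional stopping for supermartingales at bounded times. The other is Wald's identity: if $\xi_1,\xi_2,\dots$ are integrable, identically distributed, and adapted to a filtration, each independent of the past, and $L$ is a stopping time with finite mean, then $\Expect[\sum_{i\le L}\xi_i]=\Expect[L]\,\Expect[\xi_1]$.

\section{Problem Formulation}
\label{sec:Problem}

We use the formulation of \cite{hbb}. Under $\Prob_k^G$, the observations $X_1,X_2,\dots$ are independent, with density $f$ before time $k$ and law $G$ from time $k$ on. The law $G$ is an unknown member of a known family $\mg$. Under $\Prob_\infty$, all observations have density $f$. The corresponding expectations are $\Expect_k^G$ and $\Expect_\infty$.

Let $M_n=1$ if $X_n$ is used and $M_n=0$ if it is skipped. Let $\mi_n$ be the $\sigma$-algebra generated by $M_1,\dots,M_n$ and the observations used up to time $n$. A policy $\Psi$ consists of controls $M_{n+1}$ that are $\mi_n$-measurable and a stopping time $\tau$ for $\{\mi_n\}$. Write $N_n=M_1+\dots+M_n$. The delay, false alarm rate, and pre-change duty cycle of $\Psi$ are
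\begin{align*}
\wadd^G(\Psi)&=\sup_{k\ge1}\,\esssup\,\Expect_k^G\big[(\tau-k+1)^+\mid\mi_{k-1}\big],\\
\far(\Psi)&=1/\Expect_\infty[\tau],\\
\pdc(\Psi)&=\limsup_{k\to\infty}\frac1k\,\Expect_\infty[N_{k-1}\mid\tau\ge k].
\end{align*}
Here and below, $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. For $\alpha,\beta\in(0,1)$, the robust problem is
\begin{equation}
\label{eq:problem}
\inf_\Psi\ \sup_{G\in\mg}\wadd^G(\Psi)
\quad\text{subject to}\quad \far(\Psi)\le\alpha,\quad \pdc(\Psi)\le\beta.
\end{equation}
A family of feasible policies, indexed by $\alpha$, is \emph{asymptotically robust optimal} if the ratio of its worst-case delay to the value of \eqref{eq:problem} tends to one as $\alpha\to0$ with $\beta$ fixed.

\section{The RDE-CUSUM Algorithm and Its Sample Clock}
\label{sec:Algorithm}

\begin{definition}[Least Favorable Law]
Let $\bar G\in\mg$ have density $\bar g$, and put $Z_n=\log[\bar g(X_n)/f(X_n)]$. The law $\bar G$ is an LFL if
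\[
\Prob_1^G(Z_1\ge t)\ge\Prob_1^{\bar G}(Z_1\ge t)\qquad\text{for all }t\in\mathbb R\text{ and }G\in\mg.
\]
\end{definition}

\begin{assumption}
\label{ass}
An LFL $\bar G$ exists, and $I:=\kl(\bar g\,\|\,f)=\Expect_1^{\bar G}[Z_1]$ satisfies $0<I<\infty$.
\end{assumption}

This assumption is in force throughout. It is all that we retain of the conditions in \cite{hbb}. The reverse divergence $J:=\kl(f\,\|\,\bar g)=-\Expect_\infty[Z_1]$ is then positive. It may be infinite, and $Z_n=-\infty$ is allowed before the change. Since $f$ and $\bar g$ are densities,
\begin{equation}
\label{eq:LR}
\Expect_\infty[e^{Z_1}]\le1\qquad\text{and}\qquad\Expect_1^{\bar G}[e^{-Z_1}]\le1.
\end{equation}

\begin{algorithm}[RDE-CUSUM policy $\rdc(A,\mu,h)$ of \citealp{hbb}]
Let $A>0$, $\mu>0$, and $0\le h<\infty$. Starting from $D_0=0$, put $M_{n+1}=\ind\{D_n\ge0\}$ and
\begin{equation}
\label{eq:D}
D_{n+1}=
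\begin{cases}
\max\{D_n+Z_{n+1},-h\}, & M_{n+1}=1,\\
\min\{D_n+\mu,0\}, & M_{n+1}=0.
\end{cases}
\end{equation}
The alarm is raised at $\bar\tau=\inf\{n\ge1:D_n\ge A\}$.
\end{algorithm}

For the analysis, we let the recursion continue after the alarm. This changes none of the three metrics. Define
\[
T(v)=\big\lceil\min\{v^-,h\}/\mu\big\rceil,\qquad m=\lceil h/\mu\rceil.
\]
The function $T$ is nonincreasing, and $0\le T(v)\le m\,\ind\{v<0\}$. The following lemma indexes the algorithm by the observations it uses.

\begin{lemma}[Sample Clock]
\label{lem:clock}
Run \eqref{eq:D} on i.i.d.\ observations from any $D_0=x\in[-h,A)$. Let $t_j$ be the time of the $j$th observation used, and put
\[
Y_j=Z_{t_j},\qquad V_0=x,\qquad V_j=V_{j-1}^++Y_j,\qquad \sigma=\inf\{j\ge1:V_j\ge A\}.
\]
Then $Y_1,Y_2,\dots$ are i.i.d.\ with the law of $Z_1$, and, with $t_\infty=\infty$,
\begin{equation}
\label{eq:clock}
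t_j=\sum_{i=0}^{j-1}\big(1+T(V_i)\big),\qquad \bar\tau=t_\sigma.
\end{equation}
\end{lemma}

\begin{proof}
Put $t_0=0$, and suppose that $D_{t_j}=\max\{V_j,-h\}$, as is true for $j=0$. The algorithm now skips exactly $T(V_j)$ observations, after which the statistic equals $V_j^+$, and it uses the next one. Thus $t_{j+1}=t_j+T(V_j)+1$ and $D_{t_{j+1}}=\max\{V_{j+1},-h\}$. No alarm occurs at a skipped time, so \eqref{eq:clock} follows by induction. For a Borel set $B$, the event $\{t_j=n,\ (Y_1,\dots,Y_{j-1})\in B\}$ is determined by $X_1,\dots,X_{n-1}$, and $Y_j=Z_n$ on this event. Summing over $n$ shows that $Y_j$ has the law of $Z_1$ and is independent of $(Y_1,\dots,Y_{j-1})$.
\end{proof}

\section{Asymptotic Optimality of the Algorithm}
\label{sec:Optimality}

We begin with a bound that applies to every policy, whatever its duty cycle.

\begin{theorem}[Universal Lower Bound]
\label{thm:Lower}
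If $\far(\Psi)\le\alpha$, then for every $s>0$,
\begin{equation}
\label{eq:lower}
\sup_{G\in\mg}\wadd^G(\Psi)\ \ge\ \frac{|\log\alpha|+\log s}{I+s}.
\end{equation}
\end{theorem}

\begin{proof}
It suffices to bound $d=\wadd^{\bar G}(\Psi)$, which we may assume finite. The event $\{\tau\ge k\}$ belongs to $\mi_{k-1}$, so it has the same probability under $\Prob_\infty$ and $\Prob_k^{\bar G}$. Fix $k$ for which this probability is positive. Put $L=\tau-k+1$ and $\Lambda=\sum_{i=k}^{\tau}Z_i$, where the sum includes the skipped observations. Under $\Prob_k^{\bar G}(\,\cdot\mid\tau\ge k)$, the mean of $L$ is at most $d$. By Wald's identity, the mean of $\Lambda$ is then at most $Id$. Changing measure on each event $\{\tau=n\}$ and applying Jensen's inequality, we get
\[
\Expect_\infty\big[e^{-sL}\mid\tau\ge k\big]\ \ge\ \Expect_k^{\bar G}\big[e^{-sL-\Lambda}\mid\tau\ge k\big]\ \ge\ e^{-(I+s)d},
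\]
with the convention $e^{-\infty}=0$. Multiply by $\Prob_\infty(\tau\ge k)$ and sum over $k$:
\[
e^{-(I+s)d}\,\Expect_\infty[\tau]\ \le\ \Expect_\infty\Big[\ind\{\tau<\infty\}\sum_{k=1}^{\tau}e^{-s(\tau-k+1)}\Big]\ \le\ \sum_{l\ge1}e^{-sl}\ \le\ \frac1s.
\]
Since $\Expect_\infty[\tau]\ge1/\alpha$, taking logarithms gives \eqref{eq:lower}.
\end{proof}

The next theorem shows that the two constraints can be met separately, the first through $A$ and the second through $\mu$. Define
\begin{equation}
\label{eq:kappa}
\kappa(h)=\sup_{0<\theta\le1}\Expect_\infty\big[\min\{-\theta Z_1,\,h\}\big].
\end{equation}

\begin{theorem}
\label{thm:FARPDC}
The policy $\rdc=\rdc(A,\mu,h)$ has the following properties.
\begin{enumerate}
\item False alarm rate: $\far(\rdc)\le e^{-A}$ for all $\mu$ and $h$.
\item Pre-change duty cycle: if $h>0$, then $0<\kappa(h)\le h$, and for all $A$, $\mu$, and $n\ge1$,
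\begin{equation}
\label{eq:pdc}
\Expect_\infty[N_n\mid\bar\tau>n]\ \le\ \Expect_\infty[N_n]\ \le\ \frac{\mu n+h}{\mu+\kappa(h)}.
\end{equation}
Hence $\pdc(\rdc)\le\mu/(\mu+\kappa(h))$ for every $A$. This is at most $\beta$ whenever
\begin{equation}
\label{eq:mu}
\mu\le\frac{\beta}{1-\beta}\,\kappa(h).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

Theorem~4.2 of \cite{hbb} asserts that there are constants $C_1$ and $C_2(h)$, free of $A$, such that \eqref{eq:mu} suffices with $C_2(h)/C_1$ in place of $\kappa(h)$. Thus one may take $C_1=1$ and $C_2(h)=\kappa(h)$. The particular values chosen in their appendix are covered by Remark~\ref{rem:constants}. Their design rule for large $A$ and $h$ also follows, now uniformly in $A$.

\begin{corollary}[Choice of $\mu$ for Large $h$]
\label{cor:mu}
If $\mu\le\frac{\beta}{1-\beta}J$, then
\[
\limsup_{h\to\infty}\ \sup_{A>0}\ \pdc\big(\rdc(A,\mu,h)\big)\le\beta.
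\]
\end{corollary}

\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

The delay bound is stated in terms of the R\'enyi divergence
\[
I_s=-\frac1s\log\Expect_1^{\bar G}\big[e^{-sZ_1}\big],\qquad 0<s<1.
\]

\begin{theorem}
\label{thm:Delay}
We have $I_s>0$, and $I_s\to I$ as $s\downarrow0$. For all $A$, $\mu$, $h$, and $0<s<1$,
\begin{equation}
\label{eq:delay}
\sup_{G\in\mg}\wadd^G(\rdc)\ \le\ \frac{A}{I_s}+(1+m)\Big(1+\frac1{sI_s}\Big).
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

Together, these bounds give the main theorem of \cite{hbb}.

\begin{theorem}[Asymptotic Robust Optimality]
\label{thm:Main}
Suppose that Assumption~\ref{ass} holds. Fix $\beta\in(0,1)$, $h\in(0,\infty)$, and $\mu>0$ satisfying \eqref{eq:mu}, and let $A=|\log\alpha|$. Then $\rdc(A,\mu,h)$ is feasible for \eqref{eq:problem} for every $\alpha\in(0,1)$. As $\alpha\to0$, its worst-case delay and the value of \eqref{eq:problem} are both equal to
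\[
\frac{|\log\alpha|}{\kl(\bar g\,\|\,f)}\,(1+o(1)).
\]
In particular, the \textup{RDE-CUSUM} algorithm is asymptotically robust optimal.
\end{theorem}

\begin{proof}
Feasibility is Theorem~\ref{thm:FARPDC}. By \eqref{eq:lower} with $s=1/A$, the value of \eqref{eq:problem} is at least $(A/I)(1+o(1))$. By \eqref{eq:delay} with $s=A^{-1/2}$, the worst-case delay of $\rdc$ is at most $(A/I)(1+o(1))$.
\end{proof}

Condition \eqref{eq:mu} was used only for feasibility. The conclusion therefore holds for every fixed pair $(\mu,h)$ that meets the duty cycle constraint, and for all pairs if $\beta=1$.

\section{Examples of the Design Rule}
\label{sec:Examples}

We evaluate \eqref{eq:mu} for the two families treated by \cite{hbb}. In each, $Z_1$ is increasing in $X_1$ and the family is stochastically increasing in its parameter. The smallest parameter therefore gives the LFL.

\begin{example}[Gaussian LFL]
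Let $f=\mathcal N(0,1)$ and $\mg=\{\mathcal N(a,1):a\ge\delta\}$, where $\delta>0$. Before the change, $-Z_1\sim\mathcal N(J,\delta^2)$ with $J=\delta^2/2$. Let $\varphi$ be the standard normal density. For $h\ge J$, the choice $\theta=1$ in \eqref{eq:kappa} gives
\[
\kappa(h)\ \ge\ J-\Expect_\infty[(-Z_1-h)^+]\ \ge\ J-\delta\,\varphi\big((h-J)/\delta\big).
\]
For the values $\delta=0.5$ and $h=10$ simulated by \cite{hbb}, the correction to $J$ is below $10^{-80}$.
\end{example}

\begin{example}[Poisson LFL]
Let $f=\text{Pois}(r_0)$ and $\mg=\{\text{Pois}(r):r\ge\bar r\}$, where $\bar r>r_0>0$. The likelihood ratio is discrete, which Assumption~\ref{ass} permits. Since
\[
-Z_1=\bar r-r_0-X_1\log(\bar r/r_0)\le\bar r-r_0,
\]
we have $\kappa(h)=J$ for all $h\ge\bar r-r_0$. For such $h$, the rule $\mu\le\frac{\beta}{1-\beta}J$ guarantees $\pdc\le\beta$ at every threshold, with no limit taken.
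\end{example}

\section{Conclusion}

We gave an elementary proof that the RDE-CUSUM algorithm is asymptotically robust optimal. Indexed by the observations it uses, the algorithm is a CUSUM recursion whose waiting times decrease with the statistic. Larger log-likelihood ratios therefore lead both to more sampling and to an earlier alarm, so conditioning on no alarm cannot raise the expected cost. Robustness enters the upper bound only through a comparison of one exponential moment of a single observation. The resulting bounds are explicit and hold at every threshold.

\appendix

\section{Proof of Theorem~\ref{thm:FARPDC} and Corollary~\ref{cor:mu}}
\label{app:A}

We work under $\Prob_\infty$ and use Lemma~\ref{lem:clock} with $x=0$.

\paragraph{False alarm rate.}
By \eqref{eq:LR}, $\Expect_\infty[e^{V_1}]\le1$ and
\[
\Expect_\infty[e^{V_{j+1}}\mid Y_1,\dots,Y_j]\le e^{V_j^+}\le1+e^{V_j}.
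\]
Thus $(e^{V_j}-j)_{j\ge1}$ is a supermartingale with nonpositive mean. Stopping it at $\min\{\sigma,n\}$ gives $e^A\,\Prob_\infty(\sigma\le n)\le\Expect_\infty[\sigma]$. If $\Expect_\infty[\sigma]$ is finite, the left side tends to $e^A$. In either case, $\Expect_\infty[\bar\tau]\ge\Expect_\infty[\sigma]\ge e^A$.

\paragraph{Removing the conditioning.}
Harris's inequality \citep{harris,epw} states that if $u$ and $w$ are bounded functions of independent variables $Y_1,\dots,Y_n$, with $u$ nondecreasing and $w$ nonincreasing in each variable, then $\Expect[uw]\le\Expect[u]\,\Expect[w]$. We recall the proof. For $n=1$, take expectations in $(u(Y)-u(Y'))(w(Y)-w(Y'))\le0$, where $Y$ and $Y'$ are independent copies of $Y_1$. For larger $n$, apply this to one variable at a time, noting that integrating out a variable preserves monotonicity in the others.

Each $V_j$ is nondecreasing in $Y_1,\dots,Y_j$. Since $T$ is nonincreasing, \eqref{eq:clock} shows that each $t_j$ is nonincreasing in these variables. Now
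\[
N_n=\sum_{j=1}^n\ind\{t_j\le n\},\qquad
\{\bar\tau\le n\}=\bigcup_{j=1}^n\{t_j\le n,\ V_j\ge A\}.
\]
So $u=N_n$ is nondecreasing and $w=\ind\{\bar\tau>n\}$ is nonincreasing in $Y_1,\dots,Y_n$. Also, $\Prob_\infty(\bar\tau>n)\ge\Prob_\infty(Z_1\le0)^n>0$ by \eqref{eq:LR}. Harris's inequality now gives the first inequality in \eqref{eq:pdc}.

\paragraph{The unconditional cost.}
Fix $\theta\in(0,1]$ and let $\Phi(x)=\min\{x,\theta x\}$. If $M_i=0$, then $D_{i-1}$ and $D_i$ are both nonpositive, so $\Phi(D_i)\le\Phi(D_{i-1})+\mu$. If $M_i=1$, then $\Phi(D_{i-1})=\theta D_{i-1}\ge0$, so
\[
\Phi(D_i)\le\max\{\theta D_{i-1}+\theta Z_i,\,-h\}\le\Phi(D_{i-1})-\min\{-\theta Z_i,\,h\}.
\]
Summing over $i\le n$ gives
\[
-h\ \le\ \Phi(D_n)\ \le\ \mu(n-N_n)-\sum_{i=1}^nM_i\min\{-\theta Z_i,\,h\}.
\]
Here $M_i$ is independent of $Z_i$, and $Z_i^+$ is integrable by \eqref{eq:LR}. Taking expectations and then the supremum over $\theta$ gives $(\mu+\kappa(h))\,\Expect_\infty[N_n]\le\mu n+h$.

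It remains to check that $\kappa(h)>0$, since $\kappa(h)\le h$ is clear. The choice $\theta=h/b$ in \eqref{eq:kappa} gives
\[
\kappa(h)\ge\frac hb\,\Expect_\infty[\min\{-Z_1,b\}]\qquad\text{for all }b\ge h.
\]
By monotone convergence, the last expectation tends to $J>0$ as $b\to\infty$. Taking $b$ large shows that $\kappa(h)>0$, which proves the theorem. Taking $b=h$ shows that $\liminf_{h\to\infty}\kappa(h)\ge J$, which proves the corollary. \qed

\begin{remark}[The constants of Hou, Bidkhori, and Banerjee]
\label{rem:constants}
Nothing above depends on this remark. Let $\lambda=\inf\{j\ge1:V_j<0\}$ and $c=\Expect_\infty[\min\{Z_1^-,h\}]$. The constants chosen by \cite{hbb} are $C_1=\Expect_\infty[\lambda]$ and $C_2(h)=c\,\Prob_\infty(Z_1<0)\le c$. They too are admissible, by a finite-horizon form of the renewal-reward computation in \cite{bv15}.

We may assume $C_1<\infty$, since otherwise $C_2(h)/C_1=0$. The unstopped path consists of i.i.d.\ cycles, the first of which uses $\lambda$ observations and then skips $T(V_\lambda)$. Since $\lambda=1$ when $Y_1<0$, we have $\Expect_\infty[T(V_\lambda)]\ge c/\mu$. The number $K\le n$ of cycles begun by time $n$ is a stopping time for the sequence of cycles. These $K$ cycles contain at least $N_n$ used and at most $n-N_n+m$ skipped observations. By Wald's identity,
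\[
\Expect_\infty[N_n]\le C_1\Expect_\infty[K],\qquad \frac c\mu\,\Expect_\infty[K]\le n+m-\Expect_\infty[N_n].
\]
Hence $\Expect_\infty[N_n]\le(n+m)\mu/(\mu+c/C_1)$. The first inequality in \eqref{eq:pdc} then gives $\pdc(\rdc)\le\beta$ for every $A$ whenever $\mu\le\frac{\beta}{1-\beta}\,C_2(h)/C_1$.
\end{remark}

\section{Proof of Theorem~\ref{thm:Delay}}
\label{app:B}

The densities $f$ and $\bar g$ differ on a set of positive measure, so
\[
\Expect_1^{\bar G}[e^{-sZ_1}]=\int f^s\bar g^{1-s}<\int\big(sf+(1-s)\bar g\big)=1.
\]
Thus $I_s>0$. As $s\downarrow0$, the ratio $(1-e^{-sZ_1})/s$ increases to $Z_1$. It is bounded below by $1-e^{-Z_1}$, which is integrable by \eqref{eq:LR}. Monotone convergence gives $\Expect_1^{\bar G}[e^{-sZ_1}]=1-sI+o(s)$, that is, $I_s\to I$.

Fix $G\in\mg$ and a change point $k$, and condition on $\mi_{k-1}$. On $\{\bar\tau<k\}$, the delay is zero. On $\{\bar\tau\ge k\}$, it is the alarm time of \eqref{eq:D} started from $x=D_{k-1}\in[-h,A)$ and run on i.i.d.\ observations with law $G$. It therefore suffices to bound $\Expect_1^G[\bar\tau]$ in the setting of Lemma~\ref{lem:clock}, uniformly in $x$.

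Let $S_j=Y_1+\dots+Y_j$. Whatever $x$ is, $V_j\ge S_j$ for all $j\ge1$. Also, $V_j<A$ for $j<\sigma$. So \eqref{eq:clock} gives
\begin{equation}
\label{eq:path}
\bar\tau=\sum_{0\le j<\sigma}\big(1+T(V_j)\big)\ \le\ 1+m+\sum_{j\ge1}\ind\{S_j<A\}+m\sum_{j\ge1}\ind\{S_j<0\}.
\end{equation}
Since $\bar G$ is an LFL and $z\mapsto e^{-sz}$ is decreasing, $\Expect_1^G[e^{-sY_1}]\le e^{-sI_s}$. Markov's inequality then gives the Chernoff bound $\Prob_1^G(S_j<a)\le e^{s(a-jI_s)}$. Hence, for $a\ge0$,
\[
\sum_{j\ge1}\Prob_1^G(S_j<a)\ \le\ \int_0^\infty\min\big\{1,e^{s(a-uI_s)}\big\}\,du\ =\ \frac a{I_s}+\frac1{sI_s}.
\]
Take expectations in \eqref{eq:path} and apply this with $a=A$ and $a=0$. The result is the right side of \eqref{eq:delay}, which depends on none of $x$, $k$, and $G$. \qed

\end{document}
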